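\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{The Limits of Output Scaling under Capacity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{Clark} argues that capping a risk-neutral agent's effort cost affects optimal contracts in the same way as scaling down output. We study an agent who chooses a distribution on three or more states at a smooth, strictly convex cost satisfying a boundary condition. Group costs that differ by an affine function into families. For relative entropy, scaling is exact under wage floors, wage ceilings and nonnegative bounds on pay differences. Every other family contains a cost for which, when contracts consist of a wage and one bonus, scaling can deliver an arbitrarily small fraction of the gain from incentives. For power divergences under limited liability alone, scaling is always exact if and only if the exponent is at most two.
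\end{abstract}

\section{Introduction}

A firm that knows how to pay a full-time manager may have to write a contract for one who can give it only two days a week. An investor who knows how to finance an unconstrained entrepreneur may meet one whose effort has a hard limit. Can such a principal reuse what she knows, or must she solve a new problem?

\citet{Clark} proposes a simple answer for risk-neutral parties. She should ignore the limit, multiply output by a suitable $\alpha\in[0,1]$, and offer a contract that is optimal for this smaller project. The factor $\alpha$ rises with the agent's capacity. The result is stated for any continuous cost and any set of feasible contracts, with liability limits, monotonicity and indistinguishable states as leading cases. Applied to debt, it explains why firms also issue equity.

This paper shows how far that answer can be taken. The agent chooses any distribution on at least three states at a strictly convex cost. The cost is smooth, and marginal cost at the boundary of the simplex is either always finite or always infinite. Adding an affine function to a cost changes what the agent does without incentives but leaves the curvature alone. We call this a tilt.

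Our main result is a dichotomy. If the cost is relative entropy, then scaling is exact for every tilt, under any combination of a wage floor, a wage ceiling and nonnegative bounds on pay differences. Any other cost has a tilt for which scaling secures no positive fraction of the gain from incentives. This happens with contracts that consist of a wage and one bonus, with a binding capacity constraint, and however the principal picks $\alpha$. So no assumption on curvature, short of assuming entropy, restores the result even approximately. Entropy fails in the same way, for some tilt, when contracts must be affine in a performance measure with three or more values and a single best state.

Our second result uses no tilts. For power divergences with exponent $\gamma>0$, and with limited liability as the only restriction, scaling is always exact if and only if $\gamma\le2$. If ceilings and bounds on pay differences are also allowed, only relative entropy, $\gamma=1$, remains.

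To see what goes wrong, raise a bonus and follow the distribution that the agent chooses. If this path bends, there are projects for which a small move in one direction is worthwhile but a large move in the other is worth far more. A constrained agent cannot make the large move. Once the constraint is deleted, the principal pursues it unless output is scaled down, and scaling output down enough to deter her also removes almost all of the incentive for the small move. Scaling therefore requires straight paths. Straight paths for every tilt amount to independence of irrelevant alternatives, which forces the cost to be entropy.

\section{Framework}

The set of states $\Omega$ is finite and has at least three elements. We write $\one_i$ for the indicator of state $i$ and $\delta_i$ for the point mass on it. Output is $y:\Omega\to\mathbb R$, and a contract is a function $b:\Omega\to\mathbb R$ in a feasible set $\B$. If the agent chooses $p\in\Delta(\Omega)$, he receives $E_p[b]-c(p)$ and the principal receives $E_p[y-b]$. The cost $c$ is continuous and strictly convex. Its minimum is zero and is attained at the \emph{default} $q$.

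An agent with capacity $k>0$ is subject to the \emph{cap} $c(p)\le k$. With or without the cap he has a unique best response to $b$, which we say $b$ \emph{induces}. Given a reservation utility $r$, a contract is \emph{acceptable} if it gives the capped agent at least $r$. It is \emph{optimal} if it is the principal's best acceptable contract. In every problem below all optimal contracts give the same pair of payoffs, so they are Pareto optimal, as in Clark's formulation.

A contract is \emph{scaled} if, for some $\alpha\in[0,1]$, it is Pareto optimal in $\B$ when there is no cap and output is $\alpha y$. Any point on that Pareto frontier is allowed. We distinguish two extremes for a pair $(c,\B)$.
\begin{itemize}
\item Scaling is \emph{exact} if, for all $y$, $k$ and $r$ that admit an acceptable contract, some scaled contract is optimal.
\item Scaling \emph{fails completely} if for every $\varepsilon>0$ there are $k$ and $y$, with $E_q[y]=0$, such that the following holds at $r=0$. An optimal contract exists, exhausts the agent's capacity, and earns the principal $V>0$. Every acceptable scaled contract, when offered to the capped agent, earns her at most $\varepsilon V$.
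\end{itemize}
The normalization $E_q[y]=r=0$ means that the best flat wage earns zero. Thus $V$ is the gain from providing incentives, and complete failure cannot be produced by subtracting a constant from output.

A set of contracts is \emph{standard} if it has the form
\[
\B=\{b:\ \underline w\le b(\omega)\le\overline w,\quad b(\omega)-b(\omega')\le d(\omega,\omega')\ \text{ for all }\omega,\omega'\},
\]
where $\underline w\le\overline w$, $d\ge0$, and any of the bounds may be absent. For a performance measure $m:\Omega\to\mathbb R$, let
\[
\B(m)=\{w+\beta m:\ w,\beta\in\mathbb R\}.
\]

A cost is \emph{steep} if it is $C^3$ with positive definite Hessian on the relative interior of $\Delta(\Omega)$ and, without the cap, every $b\in\mathbb R^\Omega$ induces a distribution with full support. It is \emph{regular} if it is either steep or $C^1$ on all of $\Delta(\Omega)$. A \emph{tilt} of $c$ is a cost $c(p)-E_p[a]+\text{constant}$, where $a\in\mathbb R^\Omega$ and the constant keeps the minimum at zero. Tilts preserve both kinds of regularity.

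\section{Examples}

\subsection{Contracts and costs}

Standard sets cover limited liability ($\underline w=0$), monotonicity and indistinguishable states ($d=0$ on the relevant pairs), and upper bounds on slopes. They do not cover floors or ceilings that vary with the state. The set $\B(\one_i)$, a wage plus a bonus or penalty in state $i$, is standard. If $m$ takes three or more values, $\B(m)$ is not.

A cost is \emph{entropic} if
\[
c(p)=\theta\sum_\omega p(\omega)\log\frac{p(\omega)}{q(\omega)}
\]
for some $\theta>0$ and some $q$ with full support. Entropic costs are steep, and their tilts are entropic.

For $q$ with full support, write $t_\omega=p(\omega)/q(\omega)$. The \emph{power divergence} with exponent $\gamma>0$ is
\[
c(p)=\sum_\omega q(\omega)f(t_\omega),\qquad f(t)=\frac{t^\gamma-1-\gamma(t-1)}{\gamma(\gamma-1)},
\]
with $f(t)=t\log t-t+1$ at $\gamma=1$. Up to constant factors, $\gamma=\frac12$, $1$ and $2$ give squared Hellinger distance, relative entropy and the $\chi^2$ divergence. All power divergences are regular.

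\subsection{A quadratic cost}\label{sec:quad}

Take three states, $q=(\frac13,\frac12,\frac16)$, $c(p)=\frac12\|p-q\|^2$ and $\B=\B(\one_1)$. If the agent puts probability $x$ on state 1, he chooses
\[
\left(x,\ \tfrac23-\tfrac x2,\ \tfrac13-\tfrac x2\right)\ \text{ for }x\le\tfrac23,
\qquad (x,\ 1-x,\ 0)\ \text{ for }x\ge\tfrac23 .
\]
His cost is $\frac34(x-\frac13)^2$ on the first piece and $\frac{13}{36}$ at $x=1$. For $M>3$ let
\[
y=\tfrac13-\one_1+M\left(\tfrac13-\one_2+\one_3\right).
\]
Expected output along the path is $\frac13-x+M\max\{0,x-\frac23\}$. Capacity $k=\frac1{48}$ confines $x$ to $[\frac16,\frac12]$. The optimum is $x=\frac16$, with $V=\frac7{48}$.

A scaled contract can earn a positive amount only if it induces $x<\frac13$. Such an $x$ must then beat $x=1$ in the scaled problem, so
\[
\tfrac\alpha3\ \ge\ \tfrac{\alpha(M-2)}3-\tfrac{13}{36},
\qquad\text{that is,}\qquad \alpha\le\tfrac{13}{12(M-3)}.
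\]
The first-order condition gives $\frac13-x\le\frac23\alpha$. Hence every acceptable scaled contract earns less than $5V/(M-3)$, and scaling fails completely.

\section{Results}

\begin{theorem}\label{thm:main}
Let $c$ be a regular cost on three or more states.
\begin{enumerate}
\item[(a)] If $c$ is entropic, scaling is exact for every tilt of $c$ and every standard set.
\item[(b)] If $c$ is not entropic, there are a tilt of $c$ and a state $i$ for which scaling fails completely on the standard set $\B(\one_i)$.
\item[(c)] If $c$ is entropic and $m$ takes at least three values, with a unique maximizer, there is a tilt of $c$ for which scaling fails completely on $\B(m)$.
\end{enumerate}
\end{theorem}

The fraction of the gain from incentives that scaling guarantees, over the tilts of a regular cost and the standard sets, is therefore either one or zero.

\begin{theorem}\label{thm:power}
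Let the cost be a power divergence with exponent $\gamma>0$.
\begin{enumerate}
\item[(a)] Scaling is exact on $\B=\{b\ge0\}$ for every $\Omega$ and $q$ if and only if $\gamma\le2$.
\item[(b)] Scaling is exact on every standard set for every $\Omega$ and $q$ if and only if $\gamma=1$.
\end{enumerate}
Each failure occurs in a problem with three states whose optimal contract is unique and exhausts the agent's capacity.
\end{theorem}

Where these theorems assert exactness, the proofs give the rest of Clark's conclusion too. The scaled contract induces the same distribution with and without the cap. For fixed $y$ and $r$, its factor $\alpha$ can be chosen positive and nondecreasing in $k$.

\section{Proof}

The proof has five steps. Step 1 establishes the positive parts of both theorems. Step 2 reduces the problem on $\B(m)$ to one dimension. For steep costs, Step 3 shows that a bent path causes complete failure, and Step 4 shows that only entropy has straight paths. Step 5 treats the other regular costs. The counterexamples for Theorem~\ref{thm:power} are in the appendix.

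\paragraph{Step 1: Exactness.}
Let $\B$ be standard. An acceptable contract exists if and only if $r\le\overline w$, which we assume. Let $K$ be the set of distributions induced without the cap by contracts in $\B$ that give the agent at least $r$. For $p\in K$, let $C(p)$ be the least expected payment among those contracts. The minimum is attained because, for fixed $p$, this is a linear program in each case we use: the incentive constraints reduce to the agent's first-order conditions. A flat wage shows that $q\in K$.

Suppose $b\in\B$ induces $p$ under the cap. Since $c(q)<k$, there is a multiplier $\mu\ge0$ such that $p$ maximizes $E_{p'}[b]-(1+\mu)c(p')$ over $p'\in\Delta(\Omega)$. The flatter contract
\begin{equation}\label{eq:flat}
\hat b=\frac{b+\mu E_p[b]}{1+\mu}
\end{equation}
lies in $\B$, has the same expected payment, and induces $p$ with or without the cap. So the principal's problem is
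\begin{equation}\label{eq:prog}
V(k)=\max\{E_p[y]-C(p):\ p\in K,\ c(p)\le k\}.
\end{equation}

\begin{lemma}\label{lem:convex}
Suppose $K$ is convex, $C$ is strictly convex, and \eqref{eq:prog} has a solution $p$ for each $k>0$. Then a contract $b$ attaining $C(p)$ is optimal and scaled, with a factor $\alpha(k)\in(0,1]$ that is nondecreasing in $k$.
\end{lemma}

\begin{proof}
The function $V$ is concave and nondecreasing on $[0,\infty)$. Let $\lambda\ge0$ be its right derivative at $k$, and put $\alpha=1/(1+\lambda)$. This is nondecreasing in $k$. For $p'\in K$,
\[
E_{p'}[y]-C(p')\le V(c(p'))\le V(k)+\lambda(c(p')-k).
\]
Taking $p'=p$ gives $\lambda(c(p)-k)=0$. Hence $p$ maximizes $E_{p'}[y]-C(p')-\lambda c(p')$ on $K$, and by strict concavity it is the only maximizer.

Let $u\ge r$ be the agent's utility under $b$. Suppose $b'\in\B$ induces $p'$ without the cap and gives him $u'\ge u$. If $p'=p$, the sum of the payoffs is unchanged, so $b'$ is not a Pareto improvement. If $p'\ne p$, then
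\[
E_{p'}[y-b']-\lambda c(p')<E_p[y-b]-\lambda c(p).
\]
Substitute $c(p')=E_{p'}[b']-u'$ and $c(p)=E_p[b]-u$, and multiply by $\alpha$:
\[
E_{p'}[\alpha y-b']+(1-\alpha)u'<E_p[\alpha y-b]+(1-\alpha)u .
\]
So $b'$ is strictly worse for a principal with output $\alpha y$.
\end{proof}

Let $c$ be entropic and put $\ell_p=\theta\log(p/q)$. Without the cap, $b$ induces $p$ and gives utility $u$ if and only if $p$ has full support and $b=u+\ell_p$. Thus $K$ consists of the full-support distributions with
\[
\ell_p(\omega)-\ell_p(\omega')\le\min\{d(\omega,\omega'),\ \overline w-\underline w\},\qquad \ell_p(\omega)\le\overline w-r
\]
for all $\omega,\omega'$. After exponentiation these inequalities are linear in $p$, so $K$ is convex. Also,
\[
C(p)=c(p)+\max\{r,\ \underline w-\min_\omega\ell_p(\omega)\}
\]
is strictly convex. If there is a floor, $C$ tends to infinity at the boundary of the simplex, so \eqref{eq:prog} has a solution. If there is none, maximize over the closure of $K$. The maximizer has full support, because moving from the boundary toward $q$ lowers $c$ at an infinite rate. Lemma~\ref{lem:convex} now proves Theorem~\ref{thm:main}(a), and with it the positive part of Theorem~\ref{thm:power}(b).

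Next let $c$ be a power divergence. Then $f''(t)=t^{\gamma-2}$ and $E_p[f'(t_\omega)]=\gamma c(p)$. Without the cap, $b$ induces $p$ if and only if there is a constant $w$ with $b(\omega)\le w+f'(t_\omega)$ for all $\omega$, with equality where $p(\omega)>0$. For $\B=\{b\ge0\}$ this gives
\begin{equation}\label{eq:Cpower}
C(p)=\max\Big\{c(p)+r,\ \ \gamma c(p)-\min_\omega f'(t_\omega)\Big\}.
\end{equation}
If $\gamma>1$, then $K=\Delta(\Omega)$ and $C$ is continuous. If $\gamma\le1$, then $K$ is the relative interior and $C$ tends to infinity at the boundary. In both cases \eqref{eq:prog} has a solution. For $\gamma\le2$ the function $f'$ is concave, so $C$ is strictly convex. This proves the positive part of Theorem~\ref{thm:power}(a).

\paragraph{Step 2: The agent's path.}
Let $\B=\B(m)$, where $m$ has a unique maximizer $i$. Normalize $m$ to have minimum 0 and maximum 1. For $x\in[0,1]$, let $P(x)$ be the cheapest distribution with $E_p[m]=x$, and put
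\[
\Phi(x)=c(P(x)),\qquad Y(x)=E_{P(x)}[y].
\]
The function $\Phi$ is continuous and strictly convex. Since only state $i$ has $m=1$,
\begin{equation}\label{eq:end}
\|P(x)-\delta_i\|=O(1-x).
\end{equation}

Facing $w+\beta m$, the uncapped agent chooses $P(x)$, where $x$ maximizes $\beta x-\Phi(x)$. Every $x\in(0,1)$ arises from some $\beta$. The capped agent chooses $P(\bar x)$, where $\bar x$ is the point nearest to $x$ in the interval $I=\{\Phi\le k\}$. We always take $r=0$ and $I\subset(0,1)$. Because the wage $w$ transfers utility freely, three facts follow.
\begin{itemize}
\item The optimal value is $V=\max_I(Y-\Phi)$.
\item Without the cap, a scaled contract with factor $\alpha$ induces an $x$ at which $\alpha Y-\Phi$ is at least as large as at every point of $(0,1)$.
\item If acceptable, that contract earns at most $Y(\bar x)-\Phi(\bar x)$ from the capped agent.
\end{itemize}

Tilting $c$ by a multiple of $m$ leaves $P$ unchanged and adds an affine function to $\Phi$. We may therefore place the zero of $\Phi$ at any $x_0\in(0,1)$. The normalization $E_q[y]=0$ then reads $Y(x_0)=0$. We may also add any affine function to $Y$, by adding a constant and a multiple of $m$ to $y$.

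Suppose now that $c$ is steep, with Hessian $H$. By the first-order condition and the inverse function theorem, the uncapped response $p(b)$ is $C^2$ in $b$. If $\dot p$ is the derivative of $p(\beta m)$ in $\beta$, then $H(\dot p,v)=m\cdot v$ for every $v$ tangent to the simplex. So $\dot p\ne0$ and $dx/d\beta=H(\dot p,\dot p)>0$. It follows that $P$ and $\Phi$ are $C^2$ on $(0,1)$, with $\Phi''>0$. No finite $\beta$ induces $x=1$, so $\Phi'(x)\to\infty$ as $x\to1$.

\paragraph{Step 3: Bent paths.}

\begin{lemma}\label{lem:bent}
If $c$ is steep and $P$ is not affine on $(0,1)$, then scaling fails completely on $\B(m)$ for some tilt of $c$.
\end{lemma}

\begin{proof}
We first choose the default. Take $x_1$ with $P''(x_1)\ne0$. If $z\in\mathbb R^\Omega$ is a large multiple of $P''(x_1)$, then
\[
g(x)=E_{P(x)}[z]-\Phi(x)
\]
has $g''(x_1)>0$. By \eqref{eq:end} and the convexity of $\Phi$,
\[
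\frac{g(x)-g(1)}{1-x}\ge\Phi'(x)-O(1)\longrightarrow\infty\qquad\text{as }x\to1 .
\]
Fix $\zeta<g'(x_1)$, and let $x_2$ maximize $g(x)-\zeta x$ on $[x_1,1]$. Neither endpoint is a maximizer, so $g'(x_2)=\zeta$. Let $x_0$ maximize $g'$ on $[x_1,x_2]$. Since $g''(x_1)>0$ and $g'(x_2)<g'(x_1)$, this point is also interior, and $g''(x_0)=0$.

Put $h(x)=g(x)-g(x_0)-g'(x_0)(x-x_0)$. Then $h'\le0$ on $[x_1,x_2]$ and $h'(x_1)<0$. For $x\ge x_2$ we have $g(x)\le g(x_2)+\zeta(x-x_2)$ and $\zeta<g'(x_0)$, so $h(x)\le h(x_2)$. Therefore
\begin{equation}\label{eq:h}
h(x_0)=h'(x_0)=h''(x_0)=0,\qquad h\le0\ \text{ on }[x_0,1],\qquad h(x_1)>0 .
\end{equation}

Tilt $c$ so that $\Phi(x_0)=\Phi'(x_0)=0$. There is then a $\kappa>0$ with $\Phi(x)\ge\kappa(x-x_0)^2$ on $[0,1]$. The function $\Phi+h$ differs from $E_{P(x)}[z]$ by an affine function. So for each $\eta>0$ there is an output function with
\[
Y(x)=\Phi(x)+h(x)+\eta(x-x_0).
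\]
It has $Y(x_0)=0$, and the scaled surplus is
\begin{equation}\label{eq:surplus}
\alpha Y(x)-\Phi(x)=\alpha\big[h(x)+\eta(x-x_0)\big]-(1-\alpha)\Phi(x).
\end{equation}

We next bound the scaled contracts. Choose $\bar\alpha\in(0,1)$ such that
\[
2\eta_0:=\bar\alpha h(x_1)-(1-\bar\alpha)\Phi(x_1)>0,
\]
and put $A=1/((1-\bar\alpha)\kappa)$. Let $\eta<\eta_0$, and suppose a scaled contract with factor $\alpha$ induces $x>x_0$ without the cap. By \eqref{eq:h}, the value of \eqref{eq:surplus} at $x$ is at most $\eta$. If $\alpha\ge\bar\alpha$, its value at $x_1$ would be at least $2\eta_0-\eta>\eta$. So $\alpha<\bar\alpha$. Comparing $x$ with $x_0$ now gives
\[
0\le\eta(x-x_0)-(1-\bar\alpha)\kappa(x-x_0)^2 .
\]
Thus every scaled contract has $x\le x_0+A\eta$. Whatever the capacity, it also has $\bar x\le x_0+A\eta$.

Finally we choose the capacity. Fix $L>A$ and let $k=\Phi(x_0+L\eta)$. As $\eta\to0$, we have $k=O(\eta^2)$, so $I$ has length $O(\eta)$. By \eqref{eq:h}, $h'=o(\eta)$ uniformly on $I$. For small $\eta$, then, $Y-\Phi=h+\eta(x-x_0)$ is strictly increasing on $I$. The optimum is at $x_0+L\eta$, it exhausts capacity, and
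\[
V=L\eta^2+o(\eta^2).
\]
An acceptable scaled contract earns at most $(Y-\Phi)(x_0+A\eta)\le A\eta^2$. Neither $A$ nor the tilt depends on $L$ or $\eta$. Taking $L$ large and then $\eta$ small proves the lemma.
\end{proof}

If $P$ is affine, then by \eqref{eq:end} it is a segment ending at $\delta_i$. The odds between any two states other than $i$ are then constant along it. For an entropic cost, the odds between $j$ and $l$ are proportional to $e^{\beta(m(j)-m(l))/\theta}$. If $m$ takes at least three values, these odds vary for some $j,l\ne i$. So Lemma~\ref{lem:bent} proves Theorem~\ref{thm:main}(c).

\paragraph{Step 4: Straight paths.}
Let $c$ be steep, and suppose that for every tilt and every $i$ the path for $m=\one_i$ is affine. We show that $c$ is entropic. Together with Lemma~\ref{lem:bent}, this proves Theorem~\ref{thm:main}(b) for steep costs.

Under the tilt by $a$, the path is traced by $p(a+\beta\one_i)$. So the odds $p_j(b)/p_l(b)$ do not depend on $b(i)$ for any $i\ne j,l$. They are also unchanged when a constant is added to $b$. Hence
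\[
\log\frac{p_j(b)}{p_l(b)}=G_{jl}\big(b(j)-b(l)\big)
\]
for differentiable functions $G_{jl}$. For distinct $j,l,n$ and all real $s,s'$,
\[
G_{jl}(s)+G_{ln}(s')=G_{jn}(s+s').
\]
Differentiating gives $G_{jl}'(s)=G_{jn}'(s+s')=G_{ln}'(s')$. All these derivatives therefore equal one constant. It is positive because $dx/d\beta>0$; call it $1/\theta$. Thus $p_j(b)$ is proportional to $q(j)e^{b(j)/\theta}$.

Every full-support $p$ is consequently induced by $\theta\log(p/q)$. By the first-order condition, $c$ has the same derivative as the entropic cost throughout the relative interior. Both functions are continuous and vanish at $q$, so they are equal.

\paragraph{Step 5: Finite marginal cost.}
Let $c$ be $C^1$ on $\Delta(\Omega)$. Fix distinct states $i,j,l$ and take $m=\one_i$. Let $\psi(p)$ be the derivative of $c$ at $p$ in the direction $\delta_j-\delta_l$. By strict convexity, some $q'$ with full support has $\psi(q')\ne\psi(\delta_i)$. Exchange $j$ and $l$ if necessary so that $\psi(q')<\psi(\delta_i)$, and tilt $c$ so that $q'$ is the default.

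After this tilt, $\psi>0$ near $\delta_i$, so moving probability from $j$ to $l$ lowers the cost there. By \eqref{eq:end}, there is an $x_2<1$ with $P_j(x)=0$ for all $x\ge x_2$. On the other hand, $P_j(x_1)>0$ at $x_1=q'(i)$.

Tilt again to put the zero of $\Phi$ at some $x_0\in(x_2,1)$. Choose $k$ so that $I=[x_-,x_+]\subset(x_2,1)$, and choose $N$ larger than the left derivative of $\Phi$ at $x_+$. Let $y=N(\one_i-x_0)+M\one_j$, so that
\[
Y(x)=N(x-x_0)+MP_j(x).
\]
The optimum is $x_+$, and $V=N(x_+-x_0)-k>0$ does not depend on $M$.

An acceptable scaled contract with $x\le x_0$ earns at most zero. If $x>x_0$, comparison with $x_1$ and with $x_0$ gives
\[
\alpha N\ge\alpha\big(MP_j(x_1)-N\big)-\Phi(x_1),\qquad \Phi(x)\le\alpha N .
\]
So $\alpha=O(1/M)$ and $\Phi(x)=O(1/M)$. The contract earns at most $N(x-x_0)$, which tends to zero as $M\to\infty$, uniformly over such contracts. This completes the proof of Theorem~\ref{thm:main}. \hfill$\Box$

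\section{Application to Capital Structure}

Clark's account of outside equity is valid when the cost is entropic and the entrepreneur has limited liability. Let $b$ be the optimal contract from Lemma~\ref{lem:convex}, with factor $\alpha$ and agent's utility $u$. Since $b$ is scaled, its distribution maximizes $\alpha E_p[y]-c(p)$ subject to $p\ge qe^{-u/\theta}$. The first-order conditions give a constant $F$ with $\alpha y-b\le F$, with equality wherever $b>0$. Hence $b=\max\{0,\alpha y-F\}$, and
\[
y-b=\min\{y,F/\alpha\}+(1-\alpha)\max\{0,y-F/\alpha\}.
\]
When $F\ge0$ the investor holds debt and an equity share $1-\alpha$, which is nonincreasing in capacity. At $\alpha=1$ this is the debt contract of \citet{Hebert} and \citet{MW}.

For other costs the transfer from the uncapped to the capped problem needs its own justification. Theorem~\ref{thm:power}(a) supplies one for power divergences with $\gamma\le2$. It also shows that the transfer can fail for each $\gamma>2$, even though every state is contractible.

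\section{Discussion}

Theorem 1 of \citet{Clark} has two parts. The first compares problems that have different scales of output but all retain the cap, and our results do not concern it. The second deletes the cap. Its proof takes a limit of solutions at which the cap is slack and concludes that the cap can be dropped. A slack constraint can be dropped from a concave program, but convexity of $c$ does not make the principal's program concave. In Section~\ref{sec:quad}, Clark's factor is $\alpha^*=\frac14$, and for large $M$ the uncapped problem with that factor is solved by $x=1$ rather than $x=\frac16$. The same argument appears in Proposition 2 of \citet{CR}, for information acquisition. Our examples do not address that special model.

Lemma~\ref{lem:convex} identifies $1/\alpha-1$ with a Lagrange multiplier on the cap. It is classical that multipliers can miss solutions of nonconcave programs \citep{Everett}. Our contribution is to determine the families of costs for which this happens in the agency problem, and to show that the worst-case loss is then total. Program \eqref{eq:prog} follows the two-stage approach of \citet{GH}, and the observation behind \eqref{eq:flat}, that a capped agent's contract can be flattened, is used by \citet{CR}. Contracts that are affine in a performance measure are studied by \citet{Baker}, and unrestricted choice of distribution by \citet{GRS}.

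The special role of entropy has precedents. Step 4 is the familiar derivation of logit choice from independence of irrelevant alternatives \citep{Luce,McFadden}. \citet{Jiao} show that on three or more states relative entropy is, up to scale, the only Bregman divergence invariant under sufficient transformations. \citet{MW} impose on effort costs an axiom of invariance under merging equally paid outcomes. Those papers assume an invariance property. Here Lemma~\ref{lem:bent} derives one from the requirement that scaling retain some positive fraction of the gain from incentives.

The scope of Theorem~\ref{thm:main}(b) should be kept in mind. It concerns some tilt of the given cost, and need not hold for the given cost itself. Its examples have output that varies across states that must be paid alike. The loss is relative: for steep costs, $k$ and $V$ shrink with $\varepsilon$, while in Step 5 they stay fixed and output in one state grows. Theorem~\ref{thm:power} needs no tilt, but it shows only that scaling is inexact.

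\section{Conclusion}

Among regular costs, taken together with their tilts, relative entropy is the only one for which scaling output replaces a capacity constraint on every standard set of contracts. For every other, scaling has no positive worst-case guarantee. Under limited liability alone, the boundary within the power divergences is the exponent two.

We have not classified individual costs outside the power family. Nor have we determined how large the loss from scaling can be when limited liability is the only restriction.

\newpage
\appendix
\section{Appendix}

We construct the counterexamples for Theorem~\ref{thm:power}. Each has three states and a nonconstant contract $b^0$ that, without the cap, induces a full-support distribution $p^0$ and gives the agent exactly $r$. We set $k=c(p^0)$. By strict convexity,
\[
D(p)=c(p)-k-\big(E_p[b^0]-E_{p^0}[b^0]\big)
\]
is positive for $p\ne p^0$.

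In each case we show that $p^0$ is the unique solution of \eqref{eq:prog} and that $b^0$ is not scaled. This suffices. Any optimal contract then flattens, by \eqref{eq:flat}, to one that induces $p^0$ without the cap and has expected payment $k+r$. By the first-order condition that contract is $b^0$. So the optimal contract equals $b^0+\mu(b^0-E_{p^0}[b^0])$ for some $\mu\ge0$. In each example $b^0$ meets a floor, a ceiling or a positive bound on a pay difference with equality, which forces $\mu=0$.

\subsection{Limited liability with $\gamma>2$}

Let $\B=\{b\ge0\}$. For small $\tau>0$, put $\sigma=\tau^{\gamma-2}$ and $q=(\sigma,\frac{1-\sigma}2,\frac{1-\sigma}2)$. Let $p^0$ have likelihood ratios $t^0_1=\tau$ and $t^0_2=\frac12$. Then $t^0_3\to\frac32$ as $\tau\to0$. Define
\[
b^0(\omega)=f'(t^0_\omega)-f'(\tau),\qquad r=(\gamma-1)k-f'(\tau),\qquad y=\gamma b^0-\frac{\one_1}{\gamma-1}.
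\]
For any $p$, writing $s=t_1-\tau$, we have
\begin{equation}\label{eq:dy}
E_p[y]-E_{p^0}[y]=\gamma(c(p)-k)-\frac{\sigma s}{\gamma-1}-\gamma D(p).
\end{equation}
If $c(p)\le k$, then $c(p)-k\ge\gamma(c(p)-k)$, so \eqref{eq:Cpower} gives
\begin{align*}
C(p)-C(p^0)&\ge\gamma(c(p)-k)+\max\{0,\ f'(\tau)-f'(\tau+s)\}\\
&\ge\gamma(c(p)-k)-\frac{\sigma s}{\gamma-1}.
\end{align*}
The second inequality is immediate for $s\ge0$. For $s<0$ it follows from $(\tau+s)^{\gamma-1}\le\sigma(\tau+s)$. Subtracting from \eqref{eq:dy} shows that $p$ earns at least $\gamma D(p)$ less than $p^0$. So $p^0$ is the unique solution of \eqref{eq:prog}.

Now remove the cap. Since $f'(t^0_2)\ne f'(t^0_3)$, the implicit function theorem gives a smooth curve $p(s)$ through $p^0$ with $t_1=\tau+s$ and
\[
(\gamma-1)\big(c(p(s))-k\big)=f'(\tau+s)-f'(\tau).
\]
For small $|s|$ the contract $f'(t_\omega)-f'(t_1)$ is nonnegative, induces $p(s)$, and gives the agent $r$. By \eqref{eq:dy}, a principal with output $\alpha y$ who uses it instead of $b^0$ gains
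\[
\Pi(s)=\frac{\alpha\gamma-1}{\gamma-1}\big(f'(\tau+s)-f'(\tau)\big)-\frac{\alpha\sigma s}{\gamma-1}-\alpha\gamma D(p(s)).
\]
We have $\Pi'(0)=\sigma\big(\alpha-\frac1{\gamma-1}\big)$. So $b^0$ can be Pareto optimal only for $\alpha=\frac1{\gamma-1}$. For that factor,
\[
\frac{\Pi''(0)}\alpha=\frac{\gamma-2}{\gamma-1}\cdot\frac\sigma\tau-\gamma\sum_\omega\frac{f''(t^0_\omega)}{q(\omega)}\,\dot p_\omega^{\,2},
\]
where $\dot p=p'(0)$ satisfies
\[
\dot p_1=\sigma,\qquad \dot p_2+\dot p_3=-\sigma,\qquad b^0(2)\dot p_2+b^0(3)\dot p_3=\frac\sigma{\gamma-1}.
\]
As $\tau\to0$, the payments $b^0(2)$ and $b^0(3)$ have distinct finite limits, so $\dot p=O(\sigma)$. The coefficients $f''(t^0_\omega)/q(\omega)$ stay bounded; the first equals one. The sum is therefore $O(\sigma^2)$, which is negligible beside $\sigma/\tau$. So $\Pi''(0)>0$ for small $\tau$, and $b^0$ is not scaled. This completes Theorem~\ref{thm:power}(a), and part (b) for $\gamma>2$.

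\subsection{A test with three distributions}

The remaining examples have no floor and $r=0$. Every $p\in K$ can then be induced with utility exactly zero, so $C=c$ and $E_{p^0}[b^0]=k$.

\begin{lemma}\label{lem:three}
Suppose $z\in\mathbb R^\Omega$ has $E_{p^0}[z]=0$ and
\begin{enumerate}
\item[(i)] $E_p[z]\le0$ for every $p\in K$ with $c(p)\le k$;
\item[(ii)] $E_{p^-}[z]=0$ and $c(p^-)<k$ for some $p^-$ in the closure of $K$;
\item[(iii)] $E_{p^+}[z]>0$ for some $p^+\in K$.
\end{enumerate}
Then for $y=b^0+Mz$ with $M$ large, $p^0$ is the unique solution of \eqref{eq:prog} and $b^0$ is not scaled.
\end{lemma}

\begin{proof}
The objective of \eqref{eq:prog} is $ME_p[z]-D(p)$, so (i) gives the first claim. If $b^0$ is scaled with factor $\alpha$, then $\alpha E_p[y]-c(p)\le(\alpha-1)k$ on the closure of $K$. At $p^-$ this reads
\[
0<k-c(p^-)\le\alpha\big(k-E_{p^-}[b^0]\big),
\]
which bounds $\alpha$ away from zero independently of $M$. At $p^+$ it bounds $\alpha M$ above independently of $M$. The two bounds conflict for large $M$.
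\end{proof}

\subsection{A bound on a pay difference with $\gamma<1$}

For large $\tau$, let $q=(\frac1{2\tau},\frac1{2\tau},1-\frac1\tau)$, and let $p^0$ have likelihood ratios $(\tau,1,\frac12)$. Put $d=f'(\tau)>0$ and $\B=\{b:b(1)-b(2)\le d\}$. The contract $b^0$ meets this bound with equality. The set $K$ consists of the full-support distributions with $f'(t_1)-f'(t_2)\le d$. Define $z$ by $E_p[z]=t_1-\tau t_2$, and note that
\begin{equation}\label{eq:ray}
f'(\tau t)-f'(t)=t^{\gamma-1}d .
\end{equation}

If $p\in K$ and $t_1>\tau t_2$, then \eqref{eq:ray} gives $t_2>1$, and so $t_1>\tau$. Relative to $p^0$, such a $p$ moves probability from state 3, where $b^0$ is lowest, to both other states. Hence $E_p[b^0]>E_{p^0}[b^0]$, and $D(p)\ge0$ gives $c(p)>k$. This is (i).

For (ii), take $p^-=\delta_3$, which is a limit of points of $K$ with $t_1=t_2$. As $\tau\to\infty$ its cost tends to zero, while $k\ge(1-\frac1\tau)f(\frac12)$. For (iii), take $t_2$ slightly above 1. By \eqref{eq:ray} the constraint is slack at $t_1=\tau t_2$, so $t_1$ can be raised a little further.

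\subsection{A ceiling with $1<\gamma\le2$}

Let $q$ be uniform, and use the coordinates $x=p(1)$ and $v=p(2)-p(3)$. The function
\[
S(p)=f'(3x)-(\gamma-1)c(p)
\]
is strictly concave. If $x>0$, a contract that induces $p$ without the cap and gives utility $u$ pays $u+S(p)$ in state 1. Let
\[
p^-=(\tfrac12,\tfrac14,\tfrac14),\qquad \overline w=S(p^-),\qquad \B=\{b:\ b\le\overline w,\ b(3)\le b(2)\}.
\]
Here $\overline w>0$, since it is the largest payment of a contract with mean $c(p^-)$. Every $p\in K$ has $v\ge0$ and, if $x>0$, also $S(p)\le\overline w$. Near $p^-$ state 1 is paid the most, so there these two conditions characterize $K$.

At $p^-$ we have $\partial S/\partial x=(\frac32)^{\gamma-1}+(\frac34)^{\gamma-1}>0$. So the level set $S=\overline w$ is locally a graph $x=\xi(v)$ with $\xi(0)=\frac12$. The function $\xi$ is even by symmetry, and strictly convex because $S$ is strictly concave. Fix a small $v_0>0$, put $x_0=\xi(v_0)>\frac12$, and let $p^0$ be the point $(x_0,v_0)$. Its contract $b^0$ meets the ceiling. Define $z$ by
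\[
E_p[z]=x-\tfrac12-\left(x_0-\tfrac12\right)\frac v{v_0}.
\]

On the level set, $(\gamma-1)c=f'(3x)-\overline w$ is strictly increasing in $x$. So $c(p^-)<k$, which gives (ii). By strict convexity of $\xi$, the point $(\xi(2v_0),2v_0)$ gives (iii).

For (i), suppose $p\in K$ has $c(p)\le k$ and $E_p[z]>0$. Then $v\ge0$ and $x>\frac12$. Also
\[
f'(3x)\le\overline w+(\gamma-1)k=f'(3x_0),
\]
so $x\le x_0$. Thus $p$ lies in the triangle with vertices $(\frac12,0)$ and $(x_0,\pm v_0)$, and it is not a vertex. Since $S=\overline w$ at all three vertices, strict concavity gives $S(p)>\overline w$, a contradiction.

Lemma~\ref{lem:three} applies in both cases, which completes the proof of Theorem~\ref{thm:power}. \hfill$\Box$

\newpage
\begin{thebibliography}{}

\bibitem[Baker(1992)]{Baker}
Baker, G. P. (1992). Incentive contracts and performance measurement. \textit{Journal of Political Economy}, 100(3):598--614.

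\bibitem[Clark(2024)]{Clark}
Clark, A. (2024). Capacity constraints in principal-agent problems. arXiv:2412.01760. Manuscript dated May 2017.

\bibitem[Clark and Reggiani(2021)]{CR}
Clark, A., \& Reggiani, G. (2021). Contracts for acquiring information. arXiv:2103.03911.

\bibitem[Everett(1963)]{Everett}
Everett, H. (1963). Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. \textit{Operations Research}, 11(3):399--417.

\bibitem[Georgiadis et~al.(2024)]{GRS}
Georgiadis, G., Ravid, D., \& Szentes, B. (2024). Flexible moral hazard problems. \textit{Econometrica}, 92(2):387--409.

\bibitem[Grossman and Hart(1983)]{GH}
Grossman, S. J., \& Hart, O. D. (1983). An analysis of the principal-agent problem. \textit{Econometrica}, 51(1):7--45.

\bibitem[H\'ebert(2018)]{Hebert}
H\'ebert, B. (2018). Moral hazard and the optimality of debt. \textit{Review of Economic Studies}, 85(4):2214--2252.

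\bibitem[Jiao et~al.(2014)]{Jiao}
Jiao, J., Courtade, T. A., No, A., Venkat, K., \& Weissman, T. (2014). Information measures: The curious case of the binary alphabet. \textit{IEEE Transactions on Information Theory}, 60(12):7616--7626.

\bibitem[Luce(1959)]{Luce}
Luce, R. D. (1959). \textit{Individual Choice Behavior: A Theoretical Analysis}. Wiley.

\bibitem[Mattsson and Weibull(2023)]{MW}
Mattsson, L.-G., \& Weibull, J. W. (2023). An analytically solvable principal-agent model. \textit{Games and Economic Behavior}, 140:33--49.

\bibitem[McFadden(1974)]{McFadden}
McFadden, D. (1974). Conditional logit analysis of qualitative choice behavior. In P. Zarembka (Ed.), \textit{Frontiers in Econometrics}, 105--142. Academic Press.

\end{thebibliography}
\end{document}
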